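\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathcal N}
\newcommand{\betadown}{\beta_{\downarrow}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{A sparsest null basis of a forest by pruning lightest leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A null basis of a forest is a basis of the kernel of its adjacency matrix. Jaume, Molina, Pastine, and Safe (2018) showed that every forest has a sparsest null basis with entries in $\{-1,0,1\}$, and that one can be computed in time linear in the size of the input and the output. We give a simpler, self-contained proof. Assign weight $1$ to every vertex and, while there is an edge, delete a lightest leaf together with its neighbor, adding the weight of the leaf to the other vertices adjacent to that neighbor. A short induction shows that back substitution then yields a sparsest null basis. The running time is $O(n+N)$, where $n$ is the number of vertices and $N$ is the number of nonzeros of the basis. The argument also covers every basis that the original algorithm can return.
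\end{abstract}

\section{Introduction}

A basis of the null space of a matrix is \emph{sparsest} if no other basis has fewer nonzero entries in total. Computing one is NP-hard in general~\cite{CP}. For adjacency matrices of forests, bases with entries in $\{-1,0,1\}$ were constructed by Sander and Sander~\cite{SS} and by Akbari et al.~\cite{AAGK}. Jaume, Molina, Pastine, and Safe~\cite[Theorem~15]{JMPS} proved that such a basis can be chosen to be sparsest, and gave an optimal-time algorithm for finding it. Jaume and Pastine~\cite{JP} used that algorithm as a subroutine to treat all acyclic matrices with zero diagonal.

The proof in~\cite{JMPS} is the only one we know of. It extracts the subforest that carries the null vectors, roots it, and defines a function $\beta$ by a bottom-up and a top-down recursion. Separate arguments show that $\beta$ bounds the sizes of supports from below, that its minimizers form a maximum matching (a \emph{$\beta$-matching}), and that the alternating paths of this matching attain the bound. The proof also uses Berge's theorem, the formula for the nullity of a forest, and the greedy theorem of Coleman and Pothen~\cite{CP}.

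Our proof needs none of these steps or theorems. We work on the given unrooted forest and always remove a lightest leaf, passing its weight on. Optimality comes from one observation: a null vector that is nonzero on one side of a vertex is also nonzero at some leaf on another side, and that leaf weighs at least as much as a lightest one. The main result (Theorem~\ref{thm:main}) is that any forest on $n$ vertices has a sparsest null basis $\{b_u\}$ with entries in $\{-1,0,1\}$, in which $b_u$ is the only member that is nonzero at the vertex $u$ and is sparsest among all null vectors that are nonzero at $u$. The basis is found in $O(n+N)$ time, where $N$ is its number of nonzeros. In~\cite{JMPS} this bound is written $O(N)$, but the algorithm there also takes time of order $n+N$, and the term $n$ is unavoidable (Remark~\ref{rmk:time}).

Several ingredients are known. Removing a leaf with its neighbor is a classical way of computing nullities~\cite{CG,BG} and matchings~\cite{KS}. The vectors $b_u$ are the alternating-path vectors of~\cite{JMPS} (see also~\cite{SS}), and the plan of proving each $b_u$ optimal at its own vertex comes from~\cite{JMPS} too. Processing the lightest candidate first is in the spirit of Dijkstra's algorithm and its generalization by Knuth~\cite{Knuth}, and we implement it with the buckets of Dial~\cite{Dial}. Our contribution is the weighted leaf rule and its analysis in Lemma~\ref{lem:key}.

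Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:basis} shows that removing leaves in any order gives a null basis, and Section~\ref{sec:sparsest} proves the main result. Section~\ref{sec:beta}, on which nothing earlier depends, checks that every $\beta$-matching obeys our rule, and so recovers the theorem in the form given in~\cite{JMPS}.

\section{Preliminaries}\label{sec:prel}

Throughout, $F$ is a forest on $n$ vertices and $N_F(x)$ is the set of neighbors of a vertex $x$. A \emph{leaf} is a vertex of degree $1$. For a real function $f$ and a subset $X$ of its domain, we write $f(X)=\sum_{x\in X}f(x)$.

A \emph{vector} is a function $z:V(F)\to\mathbb R$, and $\supp z$ is the set of vertices at which it is nonzero. The \emph{null space} $\N(F)$ consists of the vectors that satisfy, for each vertex $x$, the \emph{equation at $x$}, namely $z(N_F(x))=0$. Its elements are \emph{null vectors} and its bases are \emph{null bases}. We write $S$ for the union of the supports of all null vectors. Algorithms receive $F$ as adjacency lists and return each vector as a list of its nonzeros. Operations on integers of $O(\log n)$ bits take constant time.

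Let $M$ be a matching of $F$. A path is \emph{$M$-alternating} if exactly one of any two consecutive edges lies in $M$. For each vertex $u$ not covered by $M$, put
\[
 b_u(x)=\begin{cases}
 (-1)^j&\text{if $F$ has an $M$-alternating path with $2j$ edges from $u$ to $x$, for some $j\geq 0$,}\\
 0&\text{otherwise.}
 \end{cases}
\]
This is well defined because paths in a forest are determined by their endpoints. The set of these vectors is denoted by $B(F,M)$.

The following fact is classical; see~\cite{CG} and the proof of~\cite[Lemma~16]{BG}.

\begin{lem}\label{lem:leaf}
Let $s$ be a leaf of $F$ with neighbor $r$, and let $F'=F-\{r,s\}$. Restriction to $V(F')$ is an isomorphism from $\N(F)$ onto $\N(F')$. Its inverse extends $z\in\N(F')$ by
\begin{equation}\label{eq:extend}
 z(r)=0,\qquad z(s)=-z(N_F(r)-\{s\}).
\end{equation}
\end{lem}
\begin{proof}
The equations at $s$ and at $r$ are~\eqref{eq:extend}. When $z(r)=0$, the other equations are those of $F'$.
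\end{proof}

\section{Finding a null basis by pruning leaves}\label{sec:basis}

To \emph{prune} a leaf is to delete it together with its neighbor. A \emph{pruning} of $F$ is a sequence of such steps that ends with no edges left. One exists because a forest with an edge has a leaf. Given a pruning, we use the following notation:
\begin{itemize}
 \item[--] $s_i$ is the leaf pruned at step $i$ and $r_i$ is its neighbor at that time, for $1\leq i\leq k$;
 \item[--] $M=\{r_1s_1,\ldots,r_ks_k\}$ is the \emph{matching of the pruning};
 \item[--] $U$ is the set of surviving vertices, that is, those not covered by $M$.
\end{itemize}

\begin{thm}\label{thm:basis}
For every pruning of $F$, the set $B(F,M)=\{b_u\colon u\in U\}$ is a null basis in which only $b_u$ is nonzero at $u$, for each $u\in U$. Every null vector vanishes at $r_1,\ldots,r_k$.
\end{thm}
\begin{proof}
We use induction on $k$. If $k=0$, then $F$ has no edges and the $b_u$ are the unit vectors. Otherwise, the steps after the first form a pruning of $F'=F-\{r_1,s_1\}$ with the same set $U$. Call its vectors $b'_u$.

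An $M$-alternating path of even length starting at $u\in U$ contains the edge of $M$ at each of its other vertices. As $s_1$ is a leaf, such paths are therefore precisely the even alternating paths from $u$ in $F'$ and the prolongations by $r_1,s_1$ of those that end at a neighbor of $r_1$. Since $F$ has no cycle, $r_1$ has at most one neighbor in the component of $F'$ containing $u$. Hence $b_u$ is the extension~\eqref{eq:extend} of $b'_u$, and all the assertions follow from Lemma~\ref{lem:leaf} and the induction hypothesis.
\end{proof}

The basis is listed by a graph search, as in~\cite[Section~3]{JMPS}. The first assertion below is due to Neumaier~\cite{Neumaier}.

\begin{cor}\label{cor:list}
No two vertices of $S$ are adjacent. Given $F$ and the matching $M$ of a pruning, $S$ can be found in $O(n)$ time, and $B(F,M)$ can be listed in $O(n+\sum_{u\in U}\lvert\supp b_u\rvert)$ time.
\end{cor}
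\begin{proof}
Every edge deleted at step $i$ contains $r_i$, and $r_i\notin S$. So each neighbor of a vertex of $S$ is some $r_i$, which proves the first assertion.

To list $b_u$, start at $u$ with value $1$. From each vertex $x$ reached, and for each edge $xr_i\notin M$, proceed to $s_i$ with the opposite value. These walks never reverse an edge, so they are exactly the even alternating paths from $u$, and each vertex of $\supp b_u$ is reached once. Since $x\in S$, all edges at $x$ but at most one lead to a new vertex. The time is thus $O(\lvert\supp b_u\rvert)$. One search of the same kind from all of $U$, skipping vertices already reached, finds $S=\bigcup_{u\in U}\supp b_u$ in $O(n)$ time.
\end{proof}

\section{Finding a sparsest null basis by pruning lightest leaves}\label{sec:sparsest}

Now let the vertices of $F$ carry positive weights $w$. We use three more conventions:
\begin{itemize}
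 \item[--] The \emph{cost} of a vector $z$ is $\|z\|_w=w(\supp z)$. For unit weights, this is its number of nonzeros.
 \item[--] Whenever a leaf $s$ with neighbor $r$ is pruned, the current weight of $s$ is added to the weight of every other remaining neighbor of $r$. The final weight of $u\in U$ is denoted by $\omega(u)$.
 \item[--] A pruning is \emph{greedy} if each step prunes a leaf of minimum current weight among all the leaves of the current forest. Ties may be broken arbitrarily.
\end{itemize}

\subsection{Bounding the cost from below}

\begin{lem}\label{lem:key}
Consider a greedy pruning of $F$ with positive initial weights $w$. If $u\in U$, $z\in\N(F)$, and $z(u)\neq 0$, then
\[ \omega(u)=\|b_u\|_w\leq\|z\|_w. \]
\end{lem}
\begin{proof}
We use induction on $k$. If $k=0$, then $\supp b_u=\{u\}$ and the claim is clear. Otherwise, write $s=s_1$ and $r=r_1$, and let $F'$, $w'$, and $b'_u$ be the forest, the weights, and the vector associated with $u$ after the first step. Let $C$ be the component of $F'$ containing $u$. The vertex $r$ has at most one neighbor in $C$, so every vector $y$ on $F'$ with support in $C$ satisfies
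\begin{equation}\label{eq:cost}
 \|y\|_{w'}=\begin{cases}
 \|y\|_w+w(s)&\text{if $y$ is nonzero at a neighbor of $r$,}\\
 \|y\|_w&\text{otherwise.}
 \end{cases}
\end{equation}
As shown in the proof of Theorem~\ref{thm:basis}, $b_u$ is the extension~\eqref{eq:extend} of $b'_u$. It is therefore nonzero at $s$ exactly when $b'_u$ falls under the first case of~\eqref{eq:cost}, and so $\|b_u\|_w=\|b'_u\|_{w'}$.

Now let $y$ agree with $z$ on $C$ and vanish on the rest of $F'$. By Lemma~\ref{lem:leaf} and because $C$ is a component, $y\in\N(F')$. As $y(u)\neq0$, the induction hypothesis gives $\omega(u)=\|b'_u\|_{w'}\leq\|y\|_{w'}$. It thus suffices to prove $\|y\|_{w'}\leq\|z\|_w$. By~\eqref{eq:cost}, this is clear unless $z(t)\neq0$ for a neighbor $t$ of $r$ in $C$.

In that case, take a longest path $x_0x_1\cdots x_m$ in $F$ such that $x_0=t$, $x_1=r$, and $z(x_i)\neq0$ for every even $i$. If $m$ were odd, the equation at $x_m$ would give a neighbor of $x_m$ in $\supp z$ other than $x_{m-1}$, and the path could be prolonged. So $m$ is even. Then any further neighbor of $x_m$ would prolong the path, so $x_m$ is a leaf of $F$. This leaf lies in $\supp z$, and it is outside $C$ because its path to $t$ passes through $r$. Since $s$ is a lightest leaf,
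\[ \|z\|_w\geq\|y\|_w+w(x_m)\geq\|y\|_w+w(s)=\|y\|_{w'}.\qedhere \]
\end{proof}

\subsection{Greedy prunings in linear time}

From now on, all initial weights are $1$.

\begin{lem}\label{lem:time}
A greedy pruning of $F$ and its final weights can be computed in $O(n)$ time.
\end{lem}
\begin{proof}
When a leaf $s$ is pruned, its component falls into pieces, none of which contains $s$ and each of which gains at most the weight of $s$. So no component ever has total weight above $n$, and all weights lie in $\{1,\ldots,n\}$.

Maintain the degrees, the weights, and lists $L_1,\ldots,L_n$. Put the leaves of $F$ in $L_1$, and put each vertex that later becomes a leaf in $L_j$, where $j$ is its updated weight. A weight changes only when its vertex loses a neighbor, so a leaf keeps its weight for as long as it remains a leaf. A leaf created by pruning $s$ has just received the weight of $s$, so it enters a later list than $s$ did. Hence we obtain a greedy pruning by emptying $L_1,\ldots,L_n$ in this order, pruning each extracted vertex that is still a leaf. Each vertex enters at most one list, and its adjacency list is scanned only to initialize its degree and when it is deleted.
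\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $F$ be a forest on $n$ vertices, and let $M$ be the matching of any greedy pruning of $F$ with unit initial weights. Then:
\begin{enumerate}[(i)]
 \item $B(F,M)$ is a sparsest null basis of $F$, and its entries lie in $\{-1,0,1\}$;
 \item for each $u\in U$, the vector $b_u$ is the only member of the basis that is nonzero at $u$, and no null vector that is nonzero at $u$ has fewer nonzeros than $b_u$.
\end{enumerate}
Given $F$, such a basis can be computed in $O(n+N)$ time, where $N$ is the number of nonzeros of a sparsest null basis of $F$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:basis} and Lemma~\ref{lem:key}, $B(F,M)$ is a null basis satisfying (ii). Its entries lie in $\{-1,0,1\}$ by definition.

We compare it with an arbitrary null basis $Z$ by the standard determinant argument for basis exchange. Every null vector $z$ equals $\sum_{u\in U}z(u)b_u$, so the square matrix $(z(u))_{z\in Z,\,u\in U}$ is nonsingular. A nonzero term of its determinant gives a bijection $u\mapsto z_u$ from $U$ to $Z$ with $z_u(u)\neq0$. By (ii), $\lvert\supp b_u\rvert\leq\lvert\supp z_u\rvert$ for each $u$, and summing over $U$ proves (i).

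The time bound follows from Lemma~\ref{lem:time} and Corollary~\ref{cor:list}.
\end{proof}

\begin{cor}[\cite{JMPS}]\label{cor:SN}
Both $S$ and $N$ can be computed from $F$ in $O(n)$ time.
\end{cor}
\begin{proof}
Compute a greedy pruning by Lemma~\ref{lem:time}. Corollary~\ref{cor:list} gives $S$, and $N=\omega(U)$ by Lemma~\ref{lem:key} and Theorem~\ref{thm:main}.
\end{proof}

\begin{rmk}\label{rmk:time}
In~\cite{JMPS}, the bound $O(n+N)$ is shortened to $O(N)$ through the inequality $N\geq n$. This inequality can fail, and no algorithm runs in $O(N)$ time on all forests. Indeed, let $F$ consist of an isolated vertex and $(n-1)/4$ paths on four vertices, so that $N=1$. Replacing any one path by a star on the same vertices changes the null space, so a correct algorithm must inspect every path. Thus the term $n$ is needed to read the input, just as $N$ is needed to write the output.
\end{rmk}

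\section{Recovering the $\beta$-matchings}\label{sec:beta}

Theorem~15 of~\cite{JMPS} is phrased for an arbitrary $\beta$-matching. To derive that phrasing from Theorem~\ref{thm:main}, we recall the definitions involved.
\begin{itemize}
 \item[--] $R$ is the set of vertices with a neighbor in $S$; it is disjoint from $S$ by Corollary~\ref{cor:list}. The forest $G$ has vertex set $S\cup R$, and its edges are those of $F$ between $S$ and $R$. (The definition in~\cite{JMPS} omits the isolated vertices of $F$. They have to be kept, since each contributes a unit vector to the basis.) Every $r\in R$ has degree at least $2$ in $G$, by the equation at $r$.
 \item[--] Each component of $G$ is rooted at a vertex of $S$. We write $\kappa(x)$ for the set of children of $x$ and $\pi(x)$ for its parent.
 \item[--] For $s\in S$ and $r\in R$,
 \begin{align*}
  \betadown(s)&=1+\betadown(\kappa(s)), & \betadown(r)&=\min_{c\in\kappa(r)}\betadown(c),\\
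  \beta(s)&=\betadown(s)+\beta(\pi(s)), & \beta(r)&=\min_{x\in N_G(r)}\gamma(r,x).
 \end{align*}
 Here $\beta(\pi(s))$ is read as $0$ at a root, $\gamma(r,x)=\betadown(x)$ for $x\in\kappa(r)$, and $\gamma(r,\pi(r))=\beta(\pi(r))-\betadown(r)$.
 \item[--] A \emph{$\beta$-matching} is a set $\{r\phi(r)\colon r\in R\}$ of edges of $G$ with $\gamma(r,\phi(r))=\beta(r)$ for all $r\in R$.
\end{itemize}

\begin{cor}[{\cite[Theorem~15]{JMPS}}]
Every $\beta$-matching $M$ is the matching of a greedy pruning of $G$. The vectors of $B(G,M)$, extended by zeros, form a null basis of $F$ with properties (i) and (ii) of Theorem~\ref{thm:main}. Given $F$, a $\beta$-matching and its basis can be computed in $O(n+N)$ time.
\end{cor}
\begin{proof}
Let $rs$ be an edge of $G$ with $r\in R$. By the definitions, $\gamma(r,s)$ is $1$ plus one term for each $r'\in N_G(s)-\{r\}$. The term is $\beta(r')$ if $r'$ is the parent of $s$, and $\betadown(r')$ if $r'$ is a child of $s$. In particular, $\beta$ is positive on $R$, by induction on the depth. Moreover, $\betadown(r')\geq\beta(r')$, with equality if $\phi(r')$ is a child of $r'$. Hence
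\begin{equation}\label{eq:gamma}
 \gamma(r,s)\geq 1+\beta(N_G(s)-\{r\}),\quad\text{with equality if $\phi(r')\neq s$ for all $r'\in N_G(s)-\{r\}$.}
\end{equation}
Taking $s=\phi(r)$ shows that $\beta(r)>\beta(r')$ for every other neighbor $r'$ of $\phi(r)$. So $\phi$ is injective. Also, if we list $R$ as $r_1,\ldots,r_k$ by nondecreasing $\beta$ and put $s_i=\phi(r_i)$, then $N_G(s_i)\subseteq\{r_1,\ldots,r_i\}$. The pairs $(s_i,r_i)$ therefore form a pruning of $G$ in which no remaining vertex of $R$ ever loses a neighbor. Thus all leaves lie in $S$ at all times.

We show by induction on $i$ that, just before step $i$, the leaf $s_i$ is lightest and has weight $\beta(r_i)$. Let $s$ be any leaf at that time, with neighbor $r$. Each other neighbor of $s$ in $G$ is some $r_j$ with $j<i$ and $s_j\neq s$, and step $j$ added $\beta(r_j)$ to the weight of $s$. By~\eqref{eq:gamma}, this weight is now
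\[ 1+\beta(N_G(s)-\{r\})=\gamma(r,s)\geq\beta(r)\geq\beta(r_i), \]
with equality throughout for $s=s_i$. So the pruning is greedy.

By Theorem~\ref{thm:basis}, the null vectors of $G$ vanish on $R$. The null vectors of both $F$ and $G$ are thus supported in $S$, and on such vectors the two forests impose the same equations. Extension by zeros is then an isomorphism from $\N(G)$ onto $\N(F)$ that preserves supports, and (i) and (ii) follow from Theorem~\ref{thm:main} applied to $G$.

Finally, Corollary~\ref{cor:SN} yields $G$ in $O(n)$ time. One bottom-up and one top-down pass give $\betadown$, $\beta$, and $\phi$ in $O(n)$ time, and Corollary~\ref{cor:list} lists the basis.
\end{proof}

\end{document}
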